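\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\diag}{\operatorname{diag}}

\title[Complexity of stable Calder\'on problems]{Levenberg--Marquardt method and the complexity of H\"older stable Calder\'on problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask when H\"older stability leads to efficient reconstruction from noisy data. The setting is the three-dimensional Calder\'on problem, in the $L^\infty$ norm, for conductivities near $1$ that are constant on the cells of a known partition built from voxels. The stability constant is independent of the partition. If the estimate holds on a fixed ball with exponent greater than $1/3$, a Levenberg--Marquardt type method works in polynomial time on a neighborhood independent of the partition. For exponents at most $1/3$ and a large enough constant, no polynomial-time algorithm always improves on the initial guess, however close it is, unless $\mathrm{NP}=\mathrm{RP}$. If the estimate is assumed only on the a priori set, the critical exponent is $1/2$. Without a good initial guess, reconstruction is hard even under Lipschitz stability with an absolute constant. The hard partitions have connected but finely laminated cells.
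\end{abstract}
\maketitle

\section{Introduction}
Let $F$ map a subset of a Banach space $X$ into a Banach space $Y$. We wish to approximate a solution $x^\dagger$ of $F(x)=y$ from data $y^\delta$ with $\|y^\delta-y\|_Y\le\delta$, knowing that
\begin{equation}\label{H}
\|x-x'\|_X\le C_F\|F(x)-F(x')\|_Y^{\theta}
\end{equation}
for all $x,x'$ in some set, where $0<\theta\le1$. This estimate says that the data determine $x^\dagger$ up to $O(\delta^\theta)$. Our question is whether it also allows $x^\dagger$ to be computed, by the Levenberg--Marquardt method (LM-method) or in any other way.

For $\theta>1/2$ and a good initial guess, the answer is positive. This was shown for the Landweber iteration by de Hoop--Qiu--Scherzer~\cite{dHQS}. For the LM-method of Hanke~\cite{Hanke}, it was shown by Ishida--Nagayasu--Nakamura~\cite{INN} in Hilbert spaces and by Ishida--Nagayasu~\cite{IN} in $p$-convex smooth Banach spaces. In essence, the radius $\rho$ of convergence is fixed by requiring that $L\kappa$ be small, where $L$ is the Lipschitz constant of $F'$ and
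\begin{equation}\label{kappa}
\kappa=C_F^{1/\theta}(2\rho)^{2-1/\theta}.
\end{equation}
In particular, $\rho$ does not depend on the number of unknowns. Global algorithms were obtained in \cite{AS,AAS,INN} by searching an exponentially large lattice for the initial guess.

It is natural to ask whether the restriction on $\theta$, the smallness of $\kappa$ and the lattice search are really needed. C\^arstea~\cite{Car} showed that uniqueness implies \eqref{H} with some exponent for finite-dimensional analytic problems. For a single analytic system, a variant of the LM-method converges locally for every exponent \cite{AAFV}, on a neighborhood depending on the system. For the Calder\'on problem on a known partition, Lipschitz stability is due to Alessandrini--Vessella~\cite{AV}, with a constant that can grow exponentially \cite{Rondi}. Harrach~\cite{Har} found a convex reformulation whose parameters are not explicit. The study of radial conductivities by Alberti--Petit--Poon~\cite{APP} suggests that instability, rather than nonconvexity, is the main obstacle there. Lower bounds are known for other problems or for particular algorithms, such as phase retrieval with few measurements \cite{FMNW} and Markov chain methods \cite{BMNW}. We know of no earlier lower bound on the time needed to reconstruct a conductivity under a stability estimate.

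We answer these questions for the Calder\'on problem in a cube in $\mathbb R^3$. The conductivity is constant on $N$ connected unions of voxels and lies within a small distance $\rho$ of $1$ in $L^\infty$. The partition is part of the input, while $\theta$, $C_F$ and $\rho$ are fixed. We call a class of instances \emph{hard} if, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm guarantees an error less than $\rho$, even when $\delta$ is an arbitrary negative power of $N$. The error $\rho$ is already attained by the constant $1$.
\begin{enumerate}
\item Let \eqref{H} hold on a ball of fixed radius. For $\theta>1/3$ and small $\rho$, the LM-method reaches the error $O(\delta)$ in polynomial time. For $\theta\le1/3$ and $C_F$ above an absolute constant, the problem is hard however small $\rho$ is.
\item Let \eqref{H} hold only on the a priori set. The LM-method works in polynomial time if $\theta\ge1/2$ and $\kappa$ is below an absolute constant. The problem is hard if $\kappa$ is above another absolute constant. This includes $\theta<1/2$ with small $\rho$, and $\theta=1$ with an absolute $C_F$.
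\item Under the randomized exponential time hypothesis, no algorithm is subexponential in $N$, even for $\theta=1$ and an absolute $C_F$.
\end{enumerate}
See Theorems~\ref{thm:poly}, \ref{thm:hard} and \ref{thm:eth}. Here the LM-method is understood in the flexible form \eqref{LM}. Its convergence for $\theta>1/3$ holds in all Banach spaces when $F''$ is Lipschitz continuous (Theorem~\ref{thm:third}). The lower bounds are worst-case statements about finely laminated cells and noisy data.

To prove them, we encode a Boolean system in laminates placed near the boundary. At a solution of the system, each laminate is a rearrangement of a known one, so the data can be simulated without knowing the solution. Away from the solutions, the violated equations reveal the conductivity. This gives stability for all pairs of conductivities.

Section~\ref{sec:pde} collects estimates for the conductivity equation, and Section~\ref{sec:LM} sets up the method and the computational problem. The upper bounds are proved in Section~\ref{sec:upper}. Section~\ref{sec:constr} constructs the partitions, and Section~\ref{sec:lower} derives the lower bounds.

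\section{The conductivity equation}\label{sec:pde}
The letter $C$ denotes absolute constants, and so do the constants in $O(\cdot)$ within proofs. We fix a rational absolute constant $\rho_0\in(0,1/10]$, small enough for the finitely many arguments below that require it.

\subsection{Dirichlet-to-Neumann maps}
Let $\Omega=(0,1)^3$, with points $\xi$. Let $\cH\subset L^2(\Omega;\mathbb R^3)$ consist of the gradients of harmonic functions in $H^1(\Omega)$. We write $\Pi$ and $\Gamma$ for the orthogonal projections onto $\cH$ and $\nabla H^1_0(\Omega)$.

A \emph{conductivity} is a measurable symmetric matrix field $\sigma$ with $\frac12I\le\sigma\le\frac32I$. For harmonic $u$, let $u_\sigma\in u+H^1_0(\Omega)$ solve $\nabla\cdot\sigma\nabla u_\sigma=0$. We regard the Dirichlet-to-Neumann map as the self-adjoint operator on $\cH$ given by
\[
\langle\Lambda_\sigma\nabla u,\nabla v\rangle=\int_\Omega\sigma\nabla u_\sigma\cdot\nabla v .
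\]
The resulting operator norm is equivalent to the usual one from $H^{1/2}(\partial\Omega)$ to $H^{-1/2}(\partial\Omega)$. For $\sigma=I+A$, we have $\nabla u_\sigma=(I+\Gamma A)^{-1}\nabla u$. Thus $\|\nabla u_\sigma\|_{L^2}\le2\|\nabla u\|_{L^2}$ and
\begin{equation}\label{born}
\Lambda_{I+A}=I+\Pi A(I+\Gamma A)^{-1}\quad\text{on }\cH .
\end{equation}
Hence the first three derivatives of $\sigma\mapsto\Lambda_\sigma$ with respect to the $L^\infty$ norm are bounded by an absolute constant. We also use the standard identity
\begin{equation}\label{ale}
\langle(\Lambda_\sigma-\Lambda_{\sigma'})\nabla u,\nabla v\rangle=\int_\Omega(\sigma-\sigma')\nabla u_\sigma\cdot\nabla v_{\sigma'} .
\end{equation}

The next lemma is the interior $L^p$ estimate of Meyers, combined with a covering by balls, H\"older's inequality and \eqref{ale}.
\begin{lemma}[\cite{Meyers}]\label{lem:meyers}
There is an absolute $\beta\in(0,1)$ such that, for measurable $E\subset\Omega$ at distance at least $\ell_0$ from $\partial\Omega$,
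\[
\int_E|\nabla u_\sigma|^2\le C\bigl(|E|/\ell_0^3\bigr)^\beta\|\nabla u\|_{L^2}^2 .
\]
If $\sigma=\sigma'$ outside $E$, then $\|\Lambda_\sigma-\Lambda_{\sigma'}\|\le C(|E|/\ell_0^3)^\beta$.
\end{lemma}

\subsection{Inclusions and laminates}
Any number of small inclusions near the boundary can be read off with the same stability constant. As in \cite{AV}, we test with singular solutions. For positive integers $M$ and $b\ge4$, put
\begin{equation}\label{cubes}
\ell_0=\frac1{4bM},\quad p_a=\Bigl(\frac14+ab\ell_0,\frac12,\ell_0\Bigr),\quad Q_a=p_a+\Bigl(0,\frac{\ell_0}b\Bigr)^3,\quad 1\le a\le M.
\end{equation}

\begin{lemma}\label{lem:incl}
Let $b$ be a sufficiently large absolute constant. Suppose that each of $\sigma,\sigma'$ is within $\rho_0$ of $I$, is a constant diagonal matrix on each $Q_a$, and is a constant scalar elsewhere. Then $\|\sigma-\sigma'\|_{L^\infty}\le C\|\Lambda_\sigma-\Lambda_{\sigma'}\|$.
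\end{lemma}
\begin{proof}
First let $A$ equal a diagonal matrix $A_a$ on $Q_a$ and vanish elsewhere. With $\Phi(\xi)=1/|\xi|$, put
\[
u(\xi)=\ell_0^{-1/2}(\partial_i\Phi)\bigl((\xi-p_a)/\ell_0+2e_3\bigr).
\]
The pole is at distance $\ell_0$ from $\Omega$, so $u$ is harmonic and $\|\nabla u\|_{L^2}\le C$. Since $\nabla^2\Phi(2e_3)=\frac18\diag(-1,-1,2)$, we have $\ell_0^{3/2}\nabla u=c_ie_i+O(1/b)$ on $Q_a$, where $|c_i|\ge1/8$. On $Q_{a'}$ with $a'\ne a$, we have $\ell_0^{3/2}|\nabla u|\le C(b|a-a'|)^{-3}$. Therefore
\[
b^3\int_\Omega A\nabla u\cdot\nabla u=c_i^2(A_a)_{ii}+O(\|A\|_{L^\infty}/b).
\]
Choosing $(a,i)$ to maximize $|(A_a)_{ii}|$ and fixing $b$ large gives $\|A\|_{L^\infty}\le C\|\Pi A\Pi\|$.

The operator $\Pi A\Pi$ is compact by interior regularity, and $\dim\cH=\infty$. Hence $|t|\le\|\Pi(tI+A)\Pi\|$ for $t\in\mathbb R$, and the estimate extends to the fields $tI+A$. Finally, the terms of degree at least two in \eqref{born} have total Lipschitz constant $O(\rho_0)$ on the ball of radius $\rho_0$, and are absorbed.
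\end{proof}

We need an error bound for the classical lamination formula, for which see \cite{Milton}. Brackets $\langle\cdot\rangle$ denote averages.
\begin{lemma}\label{lem:lam}
Let $\sigma=\sigma'$ outside an axis-parallel box $Q$ at distance at least $\ell_0$ from $\partial\Omega$. Suppose that, in $Q$, $\sigma=\diag(\sigma_1,\sigma_2,\sigma_3)$ depends only on $\xi_1$ and has period $\ell\le1$, and
$\sigma'=\diag(\langle1/\sigma_1\rangle^{-1},\langle\sigma_2\rangle,\langle\sigma_3\rangle)$. Then
\[
\|\Lambda_\sigma-\Lambda_{\sigma'}\|\le C\ell_0^{-3}\ell^{\beta/2}.
\]
The same holds after permuting the coordinates.
\end{lemma}
\begin{proof}
Let $\nabla u,\nabla v\in\cH$ have norm one. Put $U=(\sigma_1\partial_1u_\sigma,\partial_2u_\sigma,\partial_3u_\sigma)$, and define $V$ likewise from $\sigma'$ and $v_{\sigma'}$. In $Q$, the integrand of \eqref{ale} is $\sum_ig_i(\xi_1)U_iV_i$, where $g_1=1/\sigma_1'-1/\sigma_1$ and $g_i=\sigma_i-\sigma_i'$ for $i=2,3$. Each $g_i$ has mean zero, and so has a primitive of size $O(\ell)$.

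Let $0\le\chi\le1$ vanish within distance $\sqrt\ell$ of $\partial Q$, equal $1$ beyond distance $2\sqrt\ell$, and satisfy $|\nabla\chi|\le C/\sqrt\ell$. Difference quotients of $u_\sigma$ in $\xi_2$ and $\xi_3$ solve the same equation inside $Q$. By Caccioppoli's inequality, $\nabla\partial_2u_\sigma$ and $\nabla\partial_3u_\sigma$ are $O(\ell^{-1/2})$ in $L^2(\operatorname{supp}\chi)$. The equation gives $\partial_1U_1=-\sigma_2\partial_2^2u_\sigma-\sigma_3\partial_3^2u_\sigma$. Thus $\partial_1U$ obeys the same bound, and so does $\partial_1V$. Integration by parts in $\xi_1$ yields $\int_Q\chi\sum_ig_iU_iV_i=O(\sqrt\ell)$. The part of $Q$ where $\chi\neq1$ has measure $O(\sqrt\ell)$, and Lemma~\ref{lem:meyers} bounds its contribution.
\end{proof}

\section{LM-method}\label{sec:LM}
Let $X,Y$ be real Banach spaces, and let $K\subset X$ be closed and convex with $x^\dagger\in K$. We allow $K=X$ and $\delta=0$. Fix $0<\mu<1$ and $\tau>1/\mu$, and write $r_k=\|y^\delta-F(x_k)\|_Y$. Starting from $x_0\in K$, and as long as $r_k>\tau\delta$, we choose $x_{k+1}\in K$ with
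\begin{equation}\label{LM}
\|y^\delta-F(x_k)-F'(x_k)(x_{k+1}-x_k)\|_Y\le\mu r_k .
\end{equation}
The first index with $r_k\le\tau\delta$ is denoted by $k_*$.

In \cite{Hanke,IN}, one takes $K=X$ and selects the solution of \eqref{LM} nearest to $x_k$ in the norm or the Bregman distance. Our estimates hold for every selection, and we use the name LM-method for all of them. We will show that a step exists by proving
\begin{equation}\label{slack}
\|y^\delta-F(x_k)-F'(x_k)(x^\dagger-x_k)\|_Y\le\tfrac12(\mu+\tau^{-1})\,r_k .
\end{equation}

\subsection{Assumptions}
For general Banach spaces, we use the following hypothesis.
\begin{assumption}\label{asm}
On the closed ball of radius $R$ about $x^\dagger$, \eqref{H} holds, $\|F'\|\le L$, and $F'$ is $L$-Lipschitz. Moreover, either $\theta>1/2$, or $\theta>1/3$ and $F''$ exists and is $L$-Lipschitz.
\end{assumption}

We next describe the computational problem. Divide $\Omega$ into $m^3$ equal cubes, called voxels. A \emph{partition} consists of cells $D_j$, $j\in J$, each a face-connected union of voxels. One cell, the background $D_*$, contains all voxels touching $\partial\Omega$. Put $N=|J|$. We identify $X=\mathbb R^J$, with the maximum norm, with the scalar functions constant on the cells, and set
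\[
F(\gamma)=\Lambda_\gamma\in Y=\mathcal L(\cH),\qquad B_\rho=\{\gamma\in X\mid\|\gamma-1\|\le\rho\}.
\]
A \emph{phantom} is a scalar function with rational values in $[1-\rho_0,1+\rho_0]$ that is constant on each voxel and takes a single value on the voxels touching $\partial\Omega$. It need not be constant on the cells.

\begin{definition}\label{def:inst}
Fix $\theta\in(0,1]$, $C_F>0$ and a rational $\rho\in(0,\rho_0]$. The input of an \emph{instance} consists of
\begin{enumerate}
\item a partition, listed voxel by voxel;
\item a box $K\subset B_\rho$, that is, a product of closed rational intervals, which may be points;
\item a noise level $\delta$, where $1/\delta$ is an integer written in unary;
\item a phantom $\widetilde\gamma$, which represents the data $y^\delta=\Lambda_{\widetilde\gamma}$.
\end{enumerate}
The instance also has a hidden $\gamma^\dagger\in K$ with $\|F(\gamma^\dagger)-y^\delta\|\le\delta$. It belongs to the conditional class $\mathcal C(\theta,C_F,\rho)$ if \eqref{H} holds on $K$. It belongs to the uniform class $\mathcal U(\theta,C_F,\rho)$ if $K=B_\rho$ and \eqref{H} holds on $B_{\rho_0}$.
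\end{definition}

\begin{remark}
The phantom is a finite description of complete boundary data. A lower bound for this input applies also to algorithms that only read measurements computable from $\widetilde\gamma$ in polynomial time.
\end{remark}

\subsection{Preliminary estimates}
The first lemma is the residual argument of \cite{Hanke,IN}, which needs no geometric assumption on $X$ or $Y$.
\begin{lemma}\label{lem:tcc}
Let $\operatorname{diam}K\le2\rho$. Suppose that, on $K$, $F'$ is $L$-Lipschitz and \eqref{H} holds with $\theta\ge1/2$. Let $L\kappa\le1/5$, $\mu=1/2$ and $\tau=4$. Then \eqref{slack} holds and $r_{k+1}\le\frac23r_k$ for $k<k_*$.
\end{lemma}
\begin{proof}
For $x,x'\in K$, \eqref{H} and \eqref{kappa} give $\|x-x'\|^2\le\kappa\|F(x)-F(x')\|$. Hence
\[
\|F(x')-F(x)-F'(x)(x'-x)\|\le\tfrac1{10}\|F(x')-F(x)\|.
\]
The left side of \eqref{slack} is thus at most $\delta+\frac1{10}(r_k+\delta)\le\frac38r_k$. Similarly, $r_{k+1}\le\frac12r_k+\frac1{10}(r_k+r_{k+1})$.
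\end{proof}

The second lemma shows that the norms in \eqref{LM} can be evaluated efficiently for the Calder\'on problem.
\begin{lemma}\label{lem:solver}
Given phantoms $\gamma^1,\dots,\gamma^k$ on the same grid and $\epsilon>0$, one can compute, in time polynomial in the input length and $1/\epsilon$, symmetric rational matrices $M_i$ such that
\[
\Bigl|\,\bigl\|\textstyle\sum_ia_iM_i\bigr\|-\bigl\|\sum_ia_i\Lambda_{\gamma^i}\bigr\|\,\Bigr|\le\epsilon\sum_i|a_i|,\qquad a\in\mathbb R^k .
\]
\end{lemma}
\begin{proof}
Write $\gamma^i=\lambda_i(1+A_i)$, where $A_i$ vanishes outside $D=(1/m,1-1/m)^3$. Put $T_i=A_i(I+\Gamma A_i)^{-1}=1_DT_i1_D$, so that $\Lambda_{\gamma^i}=\lambda_i(I+\Pi T_i\Pi)$. Refine the grid to side $1/m'$. Let $P$ be the orthogonal projection onto the fields that vanish outside $D$ and are constant on the fine voxels. Interior estimates and Poincar\'e's inequality give $\|(1_D-P)\Pi\|\le Cm/m'$. We may therefore replace $T_i$ by $PT_iP$, with $m'=O(m/\epsilon)$.

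Let $G=P\Pi P$. For symmetric $T$ on the range of $P$, the operators $\Pi PTP\Pi$ and $G^{1/2}TG^{1/2}$ have the same nonzero spectrum, and the first has a kernel in $\cH$. So it suffices to approximate the matrices
\[
\lambda_i\bigl(1\oplus(I+G^{1/2}PT_iPG^{1/2})\bigr).
\]
The square root is $\frac12$-H\"older continuous on nonnegative matrices. Thus we only need $G$ and $PT_iP$ to inverse polynomial accuracy.

We have $\Pi=\Gamma'-\Gamma$, where $\Gamma'$ projects onto $\nabla H^1(\Omega)$. Extend potentials to $(\mathbb R/2\mathbb Z)^3$ by odd reflection for $\Gamma$ and by even reflection for $\Gamma'$, and extend $A_i$ evenly. Both projections become the Fourier multiplier $\nu\nu^T/|\nu|^2$, $\nu\in\mathbb Z^3\setminus\{0\}$. Put $\|w\|_*^2=\sum_\nu(1+|\nu|/m)^{1/2}|\widehat w(\nu)|^2$. After rescaling the voxels to unit size, this is the $H^{1/4}$ norm. Since $1/4<1/2$, it is uniformly equivalent to the $\ell^2$ sum of the $H^{1/4}$ norms on the voxels, by the fractional Hardy inequality \cite[\S1.4.4]{Gris}. Consequently $\|A_iw\|_*\le C\rho_0\|w\|_*$, and $(I+\Gamma A_i)^{-1}$ has norm at most $2$ for $\|\cdot\|_*$. The same equivalence on the fine grid gives $\|Pw\|_*\le C(m'/m)^{1/4}\|w\|_{L^2}$.

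By the resolvent identity, truncating $\Gamma$ and $\Gamma'$ to $|\nu|\le\nu_0$ now changes $G$ and $PT_iP$ by $O((m'/\nu_0)^{1/4})$. A polynomial $\nu_0$ suffices. What remains is the evaluation of trigonometric integrals over voxels and linear algebra with well-conditioned inverses.
\end{proof}

\section{Convergence Analysis above the Thresholds}\label{sec:upper}
We first lower the exponent $1/2$ of \cite{INN,IN} to $1/3$ for smoother operators, and then turn to the running time.

\begin{theorem}\label{thm:third}
Let $X,Y$ be real Banach spaces, and suppose that Assumption~\ref{asm} holds. There are $\rho_*,c>0$, depending only on $R,L,C_F,\theta,\mu,\tau$, with the following property. If $\|x_0-x^\dagger\|\le\rho_*$, then the LM-method is well-defined, \eqref{slack} holds for $k<k_*$, and
\[
r_{k+1}\le\frac{1+\mu}2\,r_k\quad(k<k_*),\qquad\|x_k-x^\dagger\|\le\frac{r_k+\delta}{c}\quad(k\le k_*).
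\]
\end{theorem}
\begin{remark}
The convergence is linear also for $\theta<1$, where \cite{INN,IN} give algebraic rates. The proof linearizes at a midpoint, a device familiar from the quadratic case of the Jacobian conjecture, see \cite{BCW}.
\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:third}]
Put $s=2$ in the first case of Assumption~\ref{asm} and $s=3$ in the second, so that $s>1/\theta$. Let $\|x-x^\dagger\|\le R/2$, $\|h\|=1$ and $0<t\le R/2$. The quadratic terms cancel in a central difference, so
\[
\|F(x+th)-F(x-th)-2tF'(x)h\|\le Lt^s .
\]
By \eqref{H}, $2t\|F'(x)h\|\ge(2t/C_F)^{1/\theta}-Lt^s$. Fixing a small $t$, we find $c>0$ such that $\|F'(x)h\|\ge2c\|h\|$ for all $h$. It follows that $\|F(x)-y\|\ge c\|x-x^\dagger\|$ whenever $\|x-x^\dagger\|\le R_1:=\min(R/2,c/L)$.

Suppose that $\|x_k-x^\dagger\|\le R_1$ and $\tau\delta<r_k\le\bar r$, where $\bar r$ is small. Then $\|x_k-x^\dagger\|\le(r_k+\delta)/c\le2r_k/c$. The left side of \eqref{slack} is at most $r_k/\tau+2Lr_k^2/c^2$, which proves \eqref{slack}. Every step satisfying \eqref{LM} has length at most $r_k/c$. Hence $\|x_{k+1}-x^\dagger\|\le3\bar r/c\le R_1$ and
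\[
r_{k+1}\le\mu r_k+\frac{Lr_k^2}{2c^2}\le\frac{1+\mu}2\,r_k .
\]
Finally, $r_0>\tau\delta$ implies $r_0\le L\rho_*\tau/(\tau-1)$. Thus a small $\rho_*$ starts the induction.
\end{proof}

\begin{theorem}\label{thm:poly}
There is an absolute $c_0>0$ such that, on each of the following classes, the LM-method has a deterministic polynomial-time implementation that stops after $O(1+|\log\delta|)$ steps.
\begin{enumerate}
\item $\mathcal U(\theta,C_F,\rho)$, where $\theta>1/3$ and $\rho$ is small in terms of $\theta$ and $C_F$. The output satisfies $\|\gamma-\gamma^\dagger\|\le C(\theta,C_F)\,\delta$.
\item $\mathcal C(\theta,C_F,\rho)$, where $\theta\ge1/2$ and $\kappa\le c_0$. The output satisfies $\|\gamma-\gamma^\dagger\|\le C_F(7\delta)^\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\mu=1/2$ and $\tau=4$. By \eqref{born}, $L$ is absolute. In case (a), Theorem~\ref{thm:third} applies with $R=\rho_0/2$ and $x_0=1$. In case (b), Lemma~\ref{lem:tcc} applies with any $x_0\in K$.

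Replace the $N$ partial derivatives of $F$ at $x_k$ by difference quotients of step $\pm t$ inside $B_{\rho_0}$. This changes the left side of \eqref{LM} by $O(Nt)$. Lemma~\ref{lem:solver} then approximates that left side within $\delta/8$, uniformly for $x_{k+1}\in K$, by the norm of an explicit affine matrix function. In particular, we can compute $r_k$ within $\delta$.

We stop when the computed residual is at most $5\delta$, and then $r_k\le6\delta$. Otherwise $r_k>4\delta$. In that case we minimize the matrix norm over $K$ within $\delta/4$, including a rounding of the minimizer to polynomial length. This convex problem is solvable in polynomial time \cite{GLS}. By \eqref{slack}, the resulting point has linearized residual at most $\frac38r_k+\frac\delta2\le\frac12r_k$, so it satisfies \eqref{LM}. The residuals decrease geometrically, and the error bounds follow from Theorem~\ref{thm:third} and \eqref{H}.
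\end{proof}

\section{Construction of Stable Partitions}\label{sec:constr}
In this section, we translate Boolean systems into partitions. For a quantity evaluated at two points, $\Delta$ denotes the difference of its two values.

\subsection{Realization of laminates}
A \emph{list} $\sL$ is a finite sequence of pairs $(i,j)\in J^2$. Averaging over its pairs, we put
\begin{equation}\label{sigmaL}
\sigma_\sL(\gamma)=\diag\Bigl(\Bigl\langle\frac2{\gamma_i+\gamma_j}\Bigr\rangle^{-1},\Bigl\langle\frac{2\gamma_i\gamma_j}{\gamma_i+\gamma_j}\Bigr\rangle,\Bigl\langle\frac{\gamma_i+\gamma_j}2\Bigr\rangle\Bigr).
\end{equation}
Given a family of lists, the \emph{profile} of $\gamma$ records, for each list, the multiset of unordered pairs of values $\{\gamma_i,\gamma_j\}$. It determines all the matrices $\sigma_\sL(\gamma)$.

\begin{lemma}\label{lem:real}
Given a set $J\ni *$, a family of lists and $\delta$, one can compute a partition indexed by $J$ with the following properties. The time is polynomial in $|J|$, the total length of the lists and $1/\delta$.
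\begin{enumerate}
\item $|\Delta\gamma_*|+\max_\sL|\Delta\sigma_\sL|\le C\|\Delta F\|$ for all $\gamma,\gamma'\in B_{\rho_0}$.
\item From the profile of a rational $\gamma\in B_{\rho_0}$ with $\gamma_*=1$, one can compute in polynomial time a phantom $\widetilde\gamma$ with $\|\Lambda_{\widetilde\gamma}-F(\gamma)\|\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C_1$ be a large absolute integer. Let $q$ be the maximum of $C_1/\delta$ and the lengths of the lists, and put $\eta=1/(C_1q)$. For each $j\ne*$, add an auxiliary list made of $(j,j)$ and $q-1$ copies of $(*,*)$. Assign the resulting lists $\sL_1,\dots,\sL_M$ to the cubes \eqref{cubes}. Let $\sigma(\gamma)$ equal $\sigma_{\sL_a}(\gamma)$ on $Q_a$ and $\gamma_*I$ elsewhere. The last entry of \eqref{sigmaL} for an auxiliary list is $\gamma_*+(\gamma_j-\gamma_*)/q$. Hence
\begin{equation}\label{weak}
\|\Delta\gamma\|\le3q\|\Delta\sigma\|_{L^\infty}.
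\end{equation}

We use lengths $\ell_0/b>\ell_1>\ell_2>1/m$, each an integer multiple of the next. Cut $Q_a$ perpendicularly to $e_1$ into slabs of thickness $\ell_1$, labelled periodically by the pairs of $\sL_a$. Cut a slab labelled $(i,j)$ perpendicularly to $e_2$ into rods of width $\ell_2$, and assign them alternately to $D_i$ and $D_j$. Let $n_0$ be the total number of rods.

We connect the cells by wires one voxel thick. Take $m\ell_1>5n_0$ and $m\ge12N$. On top of each rod not in $D_*$, choose one voxel, so that the chosen voxels have $\xi_1$-coordinates at least $3/m$ apart. Choose heights $z_j\in[1/4,1/2]$, $j\ne*$, at least $3/m$ apart. From each chosen voxel of $D_j$, run a wire vertically to height $z_j$, and then in the direction $e_2$ to $\xi_2=3/4$. There, join these wires by the row $1/4\le\xi_1\le3/4$ at height $z_j$.

Wires from different rods lie in different layers $\xi_1=\text{const}$, and each meets only its own row. So the cells $D_j$, $j\neq*$, are disjoint and connected. All remaining voxels go to $D_*$. Outside the cubes, $D_*$ is connected within each layer containing no wire from a rod, and its other voxels are adjacent to such layers. The layers are joined along $\partial\Omega$, and the rods of $D_*$ are attached through their tops. Thus $D_*$ is connected as well.

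Remove the wires and rows by Lemma~\ref{lem:meyers}. Then apply Lemma~\ref{lem:lam} to each slab in the direction $e_2$, and to each cube in the direction $e_1$. For all $\gamma\in[1/2,3/2]^J$, this gives
\begin{equation}\label{hom}
\|F(\gamma)-\Lambda_{\sigma(\gamma)}\|\le C\ell_0^{-3}\Bigl[\Bigl(\frac{n_0}{m^2}\Bigr)^\beta+\frac M{\ell_1}\ell_2^{\beta/2}+M(q\ell_1)^{\beta/2}\Bigr]\le\eta^2 .
\end{equation}
The last inequality is achieved by choosing $1/\ell_1$, $1/\ell_2$ and $m$ in this order, each polynomial in $Mq$.

The map $\gamma\mapsto F(\gamma)-\Lambda_{\sigma(\gamma)}$ has second derivative bounded by an absolute constant. By \eqref{hom} and Taylor's formula with step $\eta$, its first derivative is $O(\eta)$ on $B_{\rho_0}$. Lemma~\ref{lem:incl} and \eqref{weak} now yield
\[
\|\Delta\sigma\|_{L^\infty}\le C\|\Delta F\|+C\eta\|\Delta\gamma\|\le C\|\Delta F\|+\frac{3C}{C_1}\|\Delta\sigma\|_{L^\infty}.
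\]
This proves (a).

For (b), order each multiset and each of its pairs arbitrarily, and fill the rods of the corresponding cube with these values. Put $\widetilde\gamma=1$ everywhere else, including the auxiliary cubes. As in \eqref{hom}, $\|\Lambda_{\widetilde\gamma}-\Lambda_{\widetilde\sigma}\|\le\eta^2$, where $\widetilde\sigma$ equals $I$ on the auxiliary cubes and $\sigma(\gamma)$ elsewhere. Since $\|\widetilde\sigma-\sigma(\gamma)\|_{L^\infty}\le C/q$, we obtain $\|\Lambda_{\widetilde\gamma}-F(\gamma)\|\le2\eta^2+C/q\le\delta$.
\end{proof}

\subsection{Boolean systems}
\begin{definition}
A \emph{system} consists of finitely many linear forms $c$ in $v=(v_0,\dots,v_n)$, each a sum of two, four or six terms $\pm v_i$, and a set $\mathcal I\subset\{0,\dots,n\}$ with $0\in\mathcal I$. A \emph{solution} is a vector $v\in\{\pm1\}^{n+1}$ with $v_0=1$ at which all the forms vanish. The system is \emph{unambiguous} if any two solutions that agree on $\mathcal I$ are equal.
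\end{definition}

An unambiguous system gives a cubic map and a quadratic map that are stable independently of $n$. The quadratic one uses the usual lifting $v\mapsto vv^T$, as in \cite{LS}. In the next lemma, all norms are entrywise maximum norms.

\begin{lemma}\label{lem:bool}
Consider an unambiguous system. In the maxima below, $c$ ranges over its forms, $l$ over $\mathcal I$, and $i,j$ over $\{0,\dots,n\}$.
\begin{enumerate}
\item For $d,d'\in\mathbb R^{n+1}$ and $R=\max(\|d\|,\|d'\|)$,
\[
R^2\|\Delta d\|\le C\max\bigl\{R^2|\Delta d_l|,\ R|\Delta(d_i^2)|,\ R|\Delta(c(d)d_j)|,\ |\Delta((d_i^2-d_0^2)d_j)|\bigr\}.
\]
\item Let $W,W'$ be symmetric matrices indexed by $\{0,\dots,n\}$, with unit diagonal and entries in $[-1,1]$. Let $d,d'$ be their rows of index $0$. Then, with $Q$ ranging over the $2\times2$ minors,
\[
\|\Delta W\|\le C\max\bigl\{|\Delta d_l|,\ |\Delta(c(d)d_j)|,\ |\Delta Q(W)|\bigr\}.
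\]
\end{enumerate}
\end{lemma}
\begin{proof}
We first observe that no two distinct $v,v'\in\{\pm1\}^{n+1}$ satisfy
\begin{equation}\label{round}
v|_{\mathcal I}=v'|_{\mathcal I},\qquad c(v)v_j=c(v')v_j'\quad\text{for all }c,j .
\end{equation}
Indeed, $j=0$ gives $c(v)=c(v')$, while an index with $v_j\ne v_j'$ gives $c(v)=-c(v')$. Then $v_0v$ and $v_0v'$ would be distinct solutions that agree on $\mathcal I$.

(a) By homogeneity, let $R=1$. Suppose that $\Delta d\neq0$ and that the maximum is at most $\eta\|\Delta d\|$, where $\eta$ is a small absolute constant. Choose $k$ with $|\Delta d_k|=\|\Delta d\|$. The bound on $\Delta(d_k^2)$ gives $|d_k+d_k'|\le\eta$. The identity
\[
\Delta\bigl((d_i^2-d_0^2)d_k\bigr)=(d_i^2-d_0^2)\Delta d_k+d_k'\,\Delta(d_i^2-d_0^2)
\]
gives $|d_i^2-d_0^2|\le3\eta$. Also $|\Delta(d_i^2)|\le2\eta$. Since $R=1$, all $d_i^2$ and $d_i'^2$ are $1+O(\eta)$. Thus $d=v+O(\eta)$ and $d'=v'+O(\eta)$ for sign vectors with $v_k=-v_k'$. The equations \eqref{round} hold up to $O(\eta)$. They are equations between integers, so they hold exactly, a contradiction.

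(b) Suppose that $\Delta W\ne0$ and that the maximum is at most $\eta\|\Delta W\|$. The entries of $E=W-dd^T$ are minors or zero. Hence $\|\Delta W\|\le\eta\|\Delta W\|+2\|\Delta d\|$, and $\|\Delta W\|\le4\|\Delta d\|$. Choose $k$ with $|\Delta d_k|=\|\Delta d\|$, and put
\[
h=\Delta d_k,\qquad g=\Delta d/h,\qquad z=(d+d')/2 .
\]
Then $g_k=1=\|g\|$, and all quantities in the maximum are $O(\eta|h|)$.

The expression $E_{ij}d_k-E_{ik}d_j=W_{ij}W_{0k}-W_{ik}W_{0j}$ is also a minor or zero. Taking its difference and dividing by $h$ gives $E_{ij}=E_{ik}g_j+O(\eta)$. Using this twice, together with the symmetry of $E$, we obtain
\begin{equation}\label{rankone}
1-d_i^2=(1-d_k^2)g_i^2+O(\eta).
\end{equation}
From $\Delta E_{ii}=-2hz_ig_i$, we get $z_ig_i=O(\eta)$, and in particular $z_k=O(\eta)$. Since $d=z+hg/2$, it follows that $d_i^2=z_i^2+h^2g_i^2/4+O(\eta)$ and $d_k^2=h^2/4+O(\eta)$. Thus \eqref{rankone} becomes $z_i^2+g_i^2=1+O(\eta)$, and so $(z_i\pm g_i)^2=1+O(\eta)$.

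We can therefore write $z+g=v+O(\eta)$ and $z-g=v'+O(\eta)$ with sign vectors $v,v'$. They differ at $k$. They agree on $\mathcal I$, where $g_l=O(\eta)$. For the quadratic form $f(d)=c(d)d_j$, we have $f(z+g)-f(z-g)=2\Delta f/h=O(\eta)$. Again \eqref{round} follows, a contradiction.
\end{proof}

\subsection{Encoding a system}
Apart from the background, the cells will come in pairs $D_{i+},D_{i-}$, where the index set of $i$ contains $\{0,\dots,n\}$. Put
\[
K_\rho=\{\gamma\in B_\rho\mid\gamma_*=1,\ \gamma_{0\pm}=1\pm\rho\}.
\]

\begin{proposition}\label{prop:main}
From a system and $\delta$, one can compute two partitions in time polynomial in the size of the system and $1/\delta$. If the system is unambiguous, the following hold for all rational $\rho\in(0,\rho_0]$.
\begin{enumerate}
\item The first partition has $2n+3$ cells, and
\[
\|\Delta\gamma\|^3\le C\|\Delta F\|\ \text{ on }B_{\rho_0},\qquad\rho^2\|\Delta\gamma\|\le C\|\Delta F\|\ \text{ on }K_\rho .
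\]
\item The second partition has $n^2+n+3$ cells, and $\rho\|\Delta\gamma\|\le C\|\Delta F\|$ on $K_\rho$.
\item For either partition and each solution $v$, there is $\gamma^v\in K_\rho$ with $\gamma^v_{i\pm}=1\pm\rho v_i$ for $0\le i\le n$. Knowing $v$ only on $\mathcal I$, one can compute in polynomial time a phantom with $\|\Lambda_{\widetilde\gamma}-F(\gamma^v)\|\le\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The lists.} We use the coordinates
\[
\lambda=\tfrac12(\gamma_{0+}+\gamma_{0-}),\qquad\gamma_{i\pm}=\lambda(1+s_i\pm d_i).
\]
Then $s_0=0$ and $\|s\|,\|d\|\le3\rho_0$. There are four types of lists.
\begin{enumerate}
\item[(L1)] The single pair $(i+,i-)$.
\item[(L2)] The single pair $(l+,l+)$, for $l\in\mathcal I$.
\item[(L3)] For a quadratic form $Q$ written as a sum of two, four or six terms $\pm d_id_j$: the pairs $(i+,j+),(i-,j-)$ for each term $+d_id_j$, and the pairs $(i+,j-),(i-,j+)$ for each term $-d_id_j$.
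\item[(L4)] The four pairs $(i+,j+),(i-,j+),(0+,j-),(0-,j-)$.
\end{enumerate}
For the first partition, the indices are $0,\dots,n$. We take all lists (L1), (L2), (L4), and (L3) for all the forms $c(d)d_j$.

For the second partition, we add an index $ij$ for each $1\le i<j\le n$. Let $W$ be the symmetric matrix with $W_{ii}=d_0$, $W_{0i}=d_i$ and $W_{ij}=d_{ij}$. We take all lists (L1), (L2), and (L3) for the forms $c(d)d_j$, $0\le j\le n$, and for the $2\times2$ minors of $W$. In both cases, Lemma~\ref{lem:real} provides the partition.

\emph{Proof of \textup{(c)}.} Define $\gamma^v$ by $\gamma_*=\lambda=1$, $s=0$, $d_i=\rho v_i$ and $d_{ij}=\rho v_iv_j$. Write $\pm$ for the values $1\pm\rho$. The profile of (L1) is $\{+,-\}$, and that of (L2) is determined by $v|_{\mathcal I}$. The list (L4) contains each of the four ordered pairs of signs once.

Every form used in (L3) vanishes at $\gamma^v$, because $c(v)=0$ and $W=\rho vv^T$. Hence half of its terms equal $\rho^2$ and half equal $-\rho^2$. A term of the first kind contributes $\{+,+\}$ and $\{-,-\}$. A term of the second kind contributes $\{+,-\}$ twice. So the whole profile is known, and Lemma~\ref{lem:real}~(b) applies.

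\emph{What the lists measure.} Let $\gamma,\gamma'\in B_{\rho_0}$, and put
\[
e=\|\Delta F\|\le C,\qquad D=\|\Delta d\|,\qquad R=\max(\|s\|,\|s'\|,\|d\|,\|d'\|).
\]
Lemma~\ref{lem:real}~(a) and (L1) with $i=0$ give $|\Delta\lambda|\le Ce$. By homogeneity, $|\Delta\sigma_\sL(\gamma/\lambda)|\le Ce$ for every list. Write $1+a$ and $1+b$ for the values of $\gamma/\lambda$ at a pair, and put $p=(a+b)/2$. The diagonal entries of $\sigma_\sL(\gamma/\lambda)$ satisfy
\[
\sigma_3=1+\langle p\rangle,\qquad\frac1{\sigma_1}=2-\sigma_3+\Bigl\langle\frac{(a+b)^2}{4(1+p)}\Bigr\rangle,\qquad\sigma_2=\sigma_3-\Bigl\langle\frac{(a-b)^2}{4(1+p)}\Bigr\rangle .
\]
The lists have length at most $12$. Hence the sums over each list of
\[
a+b,\qquad\varphi=\frac{ab}{1+p},\qquad\psi=\frac{a^2+b^2}{1+p}
\]
have differences $O(e)$. For (L1), $a+b=2s_i$ and $\varphi=(s_i^2-d_i^2)/(1+s_i)$. Together with (L2), this gives
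\begin{equation}\label{m1}
|\Delta s_i|+|\Delta(d_i^2)|+|\Delta d_l|\le Ce\quad(l\in\mathcal I),\qquad\|\Delta\gamma\|\le C(D+e).
\end{equation}
For (L3), $\sum ab$ equals $2Q(d)$ plus a quadratic form in $s$. Since $\varphi-ab$ vanishes to third order,
\begin{equation}\label{m2}
|\Delta Q|\le C(e+R^2D).
\end{equation}

\emph{Proof of \textup{(b)}.} On $K_\rho$, we have $d_0=R=\rho$. Apply Lemma~\ref{lem:bool}~(b) to $W/\rho$ and $W'/\rho$. By \eqref{m1} and \eqref{m2}, $\rho D\le C(e+\rho^2D)$. The last term is absorbed since $\rho\le\rho_0$, and \eqref{m1} gives (b).

\emph{Proof of \textup{(a)}.} Up to terms of fourth order,
\[
\varphi=ab-abp,\qquad\psi=a^2+b^2-\tfrac12(a^3+b^3)-abp .
\]
In (L4), every cell occurs as often as its partner. So the sums of $a^2+b^2$ and $a^3+b^3$ are polynomials in the $s_k$ and $d_k^2$. Let $\equiv$ denote equality modulo such polynomials and terms of fourth order. Summing over (L4), we find
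\begin{align*}
\textstyle\sum ab&=2s_i(s_j+d_j),\\
\textstyle\sum abp&=(s_i^2+d_i^2)(s_j+d_j)+s_i(s_j+d_j)^2+d_0^2(s_j-d_j).
\end{align*}
Therefore
\[
\textstyle\sum(\varphi-\psi)\equiv2s_id_j,\qquad\sum\psi\equiv-(d_i^2-d_0^2)d_j-(s_i+2s_j)s_id_j .
\]
The omitted polynomials have differences $O(e)$ by \eqref{m1}, and the terms of fourth order have differences $O(R^3D)$. Thus
\begin{equation}\label{m3}
|\Delta(s_id_j)|+|\Delta((d_i^2-d_0^2)d_j)|\le C(e+R^3D).
\end{equation}
The first term and \eqref{m1} bound $\max(\|s\|,\|s'\|)D$ by $C(e+R^3D)$. Lemma~\ref{lem:bool}~(a) and \eqref{m1}--\eqref{m3} give the same bound for $\max(\|d\|,\|d'\|)^2D$. Hence $R^2D\le C(e+R^3D)$. Since $R\le3\rho_0$, we conclude that
\[
R^2D\le Ce .
\]
We always have $R\ge D/2$, and $R=\rho$ on $K_\rho$. Both estimates in (a) now follow from \eqref{m1}.
\end{proof}

\section{Complexity Analysis below the Thresholds}\label{sec:lower}
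We now show that the hypotheses of Theorem~\ref{thm:poly} are needed by every efficient algorithm. A randomized algorithm \emph{improves the initial guess} on a class if there is an integer $k\ge1$ with the following property: on every instance of the class with $\delta\le N^{-k}$, it returns $\gamma$ with $\|\gamma-\gamma^\dagger\|<\rho$ with probability at least $2/3$.

\begin{theorem}\label{thm:hard}
There is an absolute $C_0$ such that the following holds for every rational $\rho\in(0,\rho_0]$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm improves the initial guess on
\begin{enumerate}
\item $\mathcal U(\theta,C_F,\rho)$, if $\theta\le1/3$ and $C_F\ge C_0$;
\item $\mathcal C(\theta,C_F,\rho)$, if $0<\theta\le1$ and $\kappa\ge C_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Every $\gamma\in K$ that fits the data within $\delta$ has error at most $C_F(2\delta)^\theta$, so the obstruction is purely computational. As $\rho\to0$, $\kappa$ tends to $0$ for $\theta>1/2$ and to $\infty$ for $\theta<1/2$. For $\theta=1$, Theorems~\ref{thm:poly} and \ref{thm:hard} show that the radius $\rho\asymp1/C_F$ of the LM-method is optimal among polynomial-time algorithms up to an absolute factor, if $\mathrm{NP}\neq\mathrm{RP}$. We claim no lower bound for exact data, for Hilbert norms on $X$, or for partitions into geometrically simple cells.
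\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Represent true by $1$ and false by $-1$. For signs $u,u',w,w'$ and $v_0=1$, the equation
\[
u+u'-w-w-w'-v_0=0
\]
holds exactly when $w$ is the conjunction and $w'$ the exclusive disjunction of $u$ and $u'$. Negation is a change of sign. So a circuit of binary conjunctions and negations gives a system, with two new variables per conjunction, whose solutions correspond bijectively to the inputs. Add the equation stating that the output equals $v_0$, and take $\mathcal I=\{0\}$. If the circuit has exactly one satisfying input, the system has exactly one solution $v$, and is unambiguous.

Apply Proposition~\ref{prop:main} with $\delta=N^{-k}$ and $\gamma^\dagger=\gamma^v$. By part (c), the phantom is computed without knowing $v$. For (a), take the first partition and $K=B_\rho$. Since $\|\Delta\gamma\|\le1$ and $3\theta\le1$,
\[
\|\Delta\gamma\|\le\|\Delta\gamma\|^{3\theta}\le C_0\|\Delta F\|^\theta\quad\text{on }B_{\rho_0}.
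\]
For (b), take the second partition and $K=K_\rho$. On this box,
\[
\|\Delta\gamma\|^{1/\theta}\le(2\rho)^{1/\theta-1}\|\Delta\gamma\|\le2C(2\rho)^{1/\theta-2}\|\Delta F\|\le C_F^{1/\theta}\|\Delta F\|
\]
if $\kappa\ge2C$. In both cases the instance belongs to the stated class.

If $\|\gamma-\gamma^v\|<\rho$, then $v_i$ is the sign of $\gamma_{i+}-1$. An algorithm improving the initial guess therefore finds the satisfying input of every uniquely satisfiable circuit, with probability at least $2/3$. On an arbitrary circuit, we run the same procedure with a time limit and check its answer. By the theorem of Valiant--Vazirani~\cite{VV}, a randomized polynomial-time algorithm that accepts uniquely satisfiable formulas with this probability and rejects all unsatisfiable ones implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

For fixed constants, the lattice search of \cite{AS,INN} uses $2^{O(N)}$ points in the maximum norm. Our last theorem shows that exponential cost is unavoidable, and that preprocessing a fixed partition does not give polynomial cost. The randomized exponential time hypothesis asserts that, for some $\epsilon>0$, no randomized algorithm decides $3$-SAT in $n$ variables in time $O(2^{\epsilon n})$.

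\begin{theorem}\label{thm:eth}
With $C_0$ sufficiently large, consider either the class in Theorem~\ref{thm:hard}~(a), or the Lipschitz stable class $\mathcal C(1,C_F,\rho)$ with $C_F\rho^2\ge C_0$.
\begin{enumerate}
\item Under the randomized exponential time hypothesis, no algorithm improves the initial guess in time $2^{o(N)}$ times a polynomial in the input length.
\item Suppose that some sequence of injective maps $g_n$ on $\{\pm1\}^n$ has Boolean circuits of polynomial size, while the inverses do not. Then, for each $k$, there is a sequence of partitions of polynomial size with the following property. No circuits of polynomial size, even chosen separately for each partition, attain an error less than $\rho$ on all instances of the class having these partitions and $\delta=N^{-k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For both classes, we use the first partition of Proposition~\ref{prop:main}, with $K=B_\rho$ and $K=K_\rho$ respectively. Its number of cells is linear in the size of the circuit.

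(a) We use two known results. By the sparsification lemma \cite{IPZ}, for each $\epsilon>0$, a $3$-CNF formula in $n$ variables can be written in time $2^{\epsilon n}n^{O(1)}$ as a disjunction of at most $2^{\epsilon n}$ such formulas with $O_\epsilon(n)$ clauses. By \cite{CIKP}, if $3$-SAT with at most one satisfying assignment has randomized algorithms of time $O(2^{\epsilon n})$ for every $\epsilon>0$, then so does $3$-SAT.

If a formula has at most one satisfying assignment, so does each term of its disjunction. The proof of Theorem~\ref{thm:hard} turns each term into an input of polynomial length with $N=O_\epsilon(n)$. The supposed algorithm would thus decide the formula in time $2^{\epsilon n+o(n)}$, contradicting the hypothesis.

(b) Form the system of the circuit for $g_n$ without an output equation. Let $\mathcal I$ consist of $0$ and the indices of the outputs. The system is unambiguous because $g_n$ is injective, and its partition depends only on the circuit and $k$. By Proposition~\ref{prop:main}~(c), a value $g_n(u)$ yields in polynomial time a phantom for the solution $v$ with input $u$. A reconstruction with error less than $\rho$ reveals $v$, and hence $u$. This would give circuits of polynomial size for the inverses.
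\end{proof}

\end{document}
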